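# On Existence Criteria for Controllable Recurrent Problems with Active Infinite Horizon

Claude

*Autonomous unpublished manuscript*

MSC 49J15, 37B20, 91B62

**Abstract:** Khlopin and Belyakov added a terminal action to the infinite-horizon control problem in the hope of restoring the existence of weakly overtaking optimal solutions. We determine which terminal actions achieve this for every initial reward in undiscounted controllable problems with a compact state space and recurrent dependence on time. The running reward is concave in the velocity; no concavity in the state is required. The criterion is a cyclic inequality for recurrent optimal trajectories. If the time dependence is generated by a minimal flow (for example, is almost periodic), then all continuous terminal rewards driven by this flow succeed exactly when the two-sided optimal trajectories contain a single minimal set. The conditions are sufficient throughout this class of problems. They are necessary provided that recurrent optimal trajectories do not branch. The results are applied to a bounded version of the consumer's problem with fluctuating income.

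**Keywords:** infinite horizon control problem, active infinite horizon, weakly overtaking optimality, existence theorem, recurrence, minimal set

## 1. Introduction

An infinite-horizon problem may have no solution because some action is always worth postponing. Khlopin and Belyakov [11] therefore let the planner take one more action at the end of the process. This restores existence in some cases of their consumer's problem. In its critical case with strictly concave utility, however, a solution can exist only under an exact relation between the parameters. It is thus natural to ask which terminal actions ensure existence, and for which systems all of them do.

The classical existence theorems give sufficient conditions. They require uniformly integrable tails [1], strict concavity [8], or concavity and a unique optimal stationary program [3]; see also [4]. Nonconvex undiscounted problems have been studied by means of Bellman functions [12], with existence obtained under turnpike properties or for generic integrands [16]. Separate conditions for existence and for nonexistence are known in linear-quadratic problems [10]. It is also known that a terminal reward solving the stationary Bellman equation makes the solution independent of the horizon, see [15]. We are not aware of an earlier necessary and sufficient condition for nonconvex problems.

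We obtain such conditions for undiscounted controllable problems with a compact state space and recurrent data. Existence is required for every initial reward, and necessity is proved under a nonbranching hypothesis. Theorem 1 describes the continuous terminal rewards, driven by the same flow as the data, that ensure existence. Theorems 2 and 3 describe the systems in which all terminal rewards do so, with arbitrary time dependence and with that of the data, respectively. Theorem 3, which concerns minimal flows, is a nonconvex counterpart of Brock's theorem [3] together with its converse. It needs neither convergence of optimal trajectories nor uniqueness of their time averages. With zero terminal reward it also gives an existence theorem for the usual formulation.

The problem is stated in Section 2, and the criteria are proved in Section 3. Section 4 applies them to the consumer's problem.

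## 2. The general statement

Let $K\subset\mathbb R^n$ be a nonempty compact set. Let $(\omega,t)\mapsto\omega t$ be a continuous flow on a compact metric space $\Omega$; it carries the dependence of the data on time.

A point $p$ of a flow is *recurrent* if $pt_k\to p$ for some $t_k\to+\infty$. A nonempty compact invariant set is *minimal* if it has no proper subset of this kind. Such a set is the forward limit set of each of its points. Autonomous, periodic and almost periodic data correspond to a minimal $\Omega$. For arbitrary $\Omega$, almost every $\omega$ is recurrent with respect to any invariant probability measure.

For $\omega\in\Omega$, consider the problem

$$
\begin{aligned}
&\text{maximize } J_T(x)\triangleq g_0(x(0))+\int_0^T L(\omega t,x(t),\dot x(t))\,dt+G(T,x(T))\quad\text{as }T\uparrow\infty\\
&\text{s.t. } x(t)\in K\quad\forall t\ge0 .
\end{aligned}\tag{2.1}
$$

The statement of [11] takes this form when its end-point term is the sum of an initial and a terminal part. One maximizes over the initial action, the terminal action, and the controls producing a given velocity, assuming that the maxima are attained at measurable selections. Infeasible velocities have $L=-\infty$.

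An *initial reward* is an upper semicontinuous function $g_0:K\to[-\infty;\infty)$ with $g_0\not\equiv-\infty$. A fixed initial state is a special case. A *terminal reward* is a bounded function $G:\mathbb R_+\times K\to\mathbb R$ such that the maps $G(T,\cdot)$ are equicontinuous. It is *adapted* if $G(T,z)=g(\omega T,z)$ for some $g\in C(\Omega\times K)$.

A locally absolutely continuous arc is admissible if all $J_T(x)$ are finite. An admissible arc $\hat x$ is *weakly overtaking optimal* if
$$\limsup_{T\to\infty}\,[J_T(\hat x)-J_T(x)]\ge0$$
for every admissible $x$. We say that $G$ *ensures existence* if (2.1) has a weakly overtaking optimal arc for every initial reward.

We assume that:

(H1) the map $L:\Omega\times K\times\mathbb R^n\to[-\infty;\infty)$ is upper semicontinuous, is concave in the last variable, and satisfies $\sup_{\omega,z}L(\omega,z,v)/|v|\to-\infty$ as $|v|\to\infty$.

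Denote by $I_\omega(x;s,t)$ the integral of $L$ along $x$ over $[s;t]$, set equal to $-\infty$ if $x$ is not absolutely continuous. By Tonelli's theorem (see [2] for a general form), $I_\omega(x;s,t)$ is upper semicontinuous in $(\omega,x)\in\Omega\times C([s;t];K)$ and has compact superlevel sets. Put
$$R_\omega(s,z;t,z')\triangleq\sup\{I_\omega(x;s,t)\mid x(s)=z,\ x(t)=z'\}.$$
The supremum is attained when it is finite. The second hypothesis expresses controllability:

(H2) for some $\tau>0$, the map $(\omega,t,z,z')\mapsto R_\omega(0,z;t,z')$ is finite and continuous on $\Omega\times[\tau;\infty)\times K\times K$.

Changing the unit of time, we take $\tau=1$. The index $\omega$ is omitted when $\omega$ is fixed.

The *defect* of an arc is
$$\operatorname{def}(x;s,t)\triangleq R(s,x(s);t,x(t))-I(x;s,t).$$
It is nonnegative and does not decrease when the interval is enlarged. An arc with finite $I$ and zero defect on all compact intervals is a *ray* if it is defined on $\mathbb R_+$, and a *line* if it is defined on $\mathbb R$. Every weakly overtaking optimal arc is a ray, since an improvement with fixed end-points raises $J_T$ by the same constant for all large $T$.

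Let $\mathcal L$ be the set of pairs $(\omega,x)$ such that $x$ is a line for $\omega$. We endow it with locally uniform convergence and with the flow $(\omega,x)s\triangleq(\omega s,x(s+\cdot))$. A line $x$ is *recurrent* if the pair $(\omega,x)$ is. Denote the set of recurrent lines by $\mathcal R_\omega$.

The last hypothesis is used only for necessity:

(H3) a line for $\omega$ that coincides with some $x\in\mathcal R_\omega$ on $(-\infty;0]$ coincides with $x$ everywhere.

**Remark 1.** Hypothesis (H3) holds whenever lines solve an Euler–Lagrange equation with a uniquely solvable Cauchy problem. In particular, (H1)–(H3) hold if $K$ is a closed connected submanifold and $-L$ is an autonomous Tonelli Lagrangian on it [5]. A problem with control and state constraints is treated in Section 4.

## 3. Existence criteria

Fix $\omega\in\Omega$ and $g\in C(\Omega\times K)$, and put $j_T(x)\triangleq I(x;0,T)+g(\omega T,x(T))$. For $x,y\in\mathcal R_\omega$ define
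$$
\delta(x,y)\triangleq\liminf_{T\to\infty}\,[j_T(y)-j_T(x)],\qquad
\kappa(x,y)\triangleq\lim_{t\to\infty}\,[I(y;0,t)-R(0,x(0);t,y(t))].
$$
Thus $\delta(x,y)$ is the *lead* of $y$ over $x$, and $\kappa(x,y)$ is the *cost of transfer* from $x$ to $y$. The cost does not depend on $g$. Lemmas 1 and 2 below show that the limit exists and that both functions are bounded.

**Theorem 1.** *Let (H1) and (H2) hold, let $\omega$ be recurrent, and let $g\in C(\Omega\times K)$. Consider the following statements:*

*(a) the terminal reward $G(T,z)=g(\omega T,z)$ ensures existence;*

*(b) for all natural $k$ and all $x_1,y_1,\dots,x_k,y_k\in\mathcal R_\omega$, with $x_{k+1}\triangleq x_1$,*
$$\sum_{i=1}^k\delta(x_i,y_i)\le\sum_{i=1}^k\kappa(x_{i+1},y_i);\tag{3.1}$$

*(c) there exists a function $c:\mathcal R_\omega\to\mathbb R$ such that*
$$\delta(x,y)\le c(y)-c(x)\le\kappa(x,y)\qquad\forall x,y\in\mathcal R_\omega.\tag{3.2}$$

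*Then (b) and (c) are equivalent and imply (a). If (H3) also holds, all three statements are equivalent.*

**Theorem 2.** *Let (H1) and (H2) hold and let $\omega$ be recurrent. If*
$$\liminf_{t\to\infty}|x(t)-y(t)|=0\qquad\forall x,y\in\mathcal R_\omega,\tag{3.3}$$
*then every terminal reward, adapted or not, ensures existence. If (H3) also holds, the converse is true.*

**Theorem 3.** *Let (H1) and (H2) hold and let $\Omega$ be minimal. If $\mathcal L$ contains exactly one minimal set, then, for every $\omega$, every adapted terminal reward ensures existence.*

*Conversely, let (H3) hold for all $\omega$ and let $\mathcal L$ contain two different minimal sets. Then, for every $\omega$, there exist a fixed initial state and a nonempty open set of functions $g\in C(\Omega\times K)$ for which (2.1) has no weakly overtaking optimal arc.*

**Remark 2.** Let the data be autonomous and let all recurrent lines be steady states. Then (3.2) forces $c=g+\mathrm{const}$ and reduces to $g(z')-g(z)\le\kappa(z,z')$. In other words, acting at an optimal steady state must be at least as good as first moving to another one.

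**Remark 3.** In general, the case $k=1$ of (3.1) is not enough. On a circle, take $L=-\frac12|v|^2-P(z)$ with a smooth $P\ge0$. Let $P$ have exactly four zeros $\alpha_1,\beta_1,\beta_2,\alpha_2$, in this cyclic order, and let the integrals of $\sqrt{2P}$ between consecutive zeros be $1,2,1,2$.

Along any line, $I$ is nonpositive and bounded, so it vanishes along recurrent lines. Hence these are the four steady states. Here $\kappa(\alpha_i,\beta_i)=\kappa(\beta_i,\alpha_i)=1$, and all other transfers between distinct states cost at least $2$. Take a periodic terminal reward with
$$g(t,\alpha_1)=\cos t,\quad g(t,\alpha_2)=-\cos t,\quad g(t,\beta_1)=2-\cos t,\quad g(t,\beta_2)=2+\cos t.$$
The only positive leads are $\delta(\alpha_1,\beta_2)=\delta(\alpha_2,\beta_1)=2$, so $\delta\le\kappa$. Yet (3.1) for these two pairs reads $4\le2$.

**Remark 4.** Following Mañé [13], take $L=-\frac12|v-X(z)|^2$ for a smooth vector field $X$ on a closed connected manifold. As in Remark 3, recurrent lines are orbits of $X$. By Theorem 3, every $g\in C(K)$ ensures existence if and only if the flow of $X$ has exactly one minimal set. This covers minimal flows with many invariant measures, such as the suspension of Furstenberg's example [6]. There, optimal trajectories have different time averages.

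**Remark 5.** Hypothesis (H3) cannot be dropped from Theorems 1 and 3. Let $K=[0;1]$, and let $L=0$ for $|v|\le1$ and $L=-\infty$ otherwise. Every steady state is a line and $\kappa\equiv0$, but every $g\in C(K)$ ensures existence.

The proofs combine Brock's minimization of the value loss [3], the Busemann functions of weak KAM theory [5], Rockafellar's chain formula [14], the idempotent argument of Auslander and Ellis (see [7, Ch. 8]), and Glasner's construction of proximal extensions [9]. We begin with six lemmas. Hypotheses (H1) and (H2) are assumed throughout.

Call $B:\mathbb R\times K\to\mathbb R$ a *Bellman function* for $\omega$ if
$$B(s,z)=\sup_{z'\in K}\,[R(s,z;t,z')+B(t,z')]\qquad\forall z\in K,\ s<t.\tag{3.4}$$
By the Dynamic Programming Principle, it suffices to check (3.4) for $t\ge s+1$.

**Lemma 1.** *There exist a bounded modulus of continuity $m$ and a constant $C$, independent of $\omega$, such that for $t\ge s+1$*
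$$|R(s,z_1;t,z_1')-R(s,z_2;t,z_2')|\le m(|z_1-z_2|)+m(|z_1'-z_2'|)\le C,\tag{3.5}$$
*and every Bellman function satisfies, for all $z,z'\in K$,*
$$
\begin{aligned}
&B(s,z)\ge R(s,z;t,z')+B(t,z')&&\text{if } s<t,\\
&B(s,z)\le R(s,z;t,z')+B(t,z')+C&&\text{if } s+1\le t,\\
&|B(s,z)-B(t,z')|\le m(|s-t|+|z-z'|)&&\text{if } |s-t|\le1.
\end{aligned}\tag{3.6}
$$

*Proof.* By (H2) and compactness, there is a bounded modulus $m$ such that, for all $\omega$ and $0\le t-s\le1$,
$$|R(s,z;t+1,z'')-R(t,z';t+1,z'')|\le m(|s-t|+|z-z'|),$$
and $R(t,z;t+1,\cdot)$ also has modulus $m$. Put $C\triangleq2\sup m$. Splitting off the first or the last unit of time gives (3.5).

The first line of (3.6) follows from (3.4). For the third line, express both values through $B(t+1,\cdot)$, where $s\le t$. The bracket in (3.4) then varies with $z'$ by at most $C$ when $t\ge s+1$, which gives the second line. □

Any function satisfying (3.6) is called a *potential* for $\omega$. The potentials form a closed convex subset of $C(\mathbb R\times K)$. For a potential $B$, the *loss*
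$$E_T(x)\triangleq B(0,x(0))-I(x;0,T)-B(T,x(T))$$
is nondecreasing in $T$, and
$$\operatorname{def}(x;s,t)\le E_t(x)-E_s(x)\le\operatorname{def}(x;s,t)+C\qquad\text{for } t\ge s+1.\tag{3.7}$$

Call an arc on $\mathbb R_+$ *good* if $\operatorname{def}(x;0,T)$ is bounded for $T\ge1$. By (3.7), this means that its loss is bounded. We extend good arcs to negative times by a constant.

**Lemma 2.** *(i) The set $\mathcal L$ is compact and projects onto $\Omega$. For fixed $s<t$, the function $I_\omega(x;s,t)$ is continuous on $\mathcal L$.*

*(ii) For every line $y$, the formula*
$$B_y(s,z)\triangleq\lim_{t\to\infty}\,[R(s,z;t,y(t))-I(y;0,t)]$$
*defines a Bellman function. For fixed $s$, it is bounded uniformly in $y$ and $z$.*

*(iii) If $x$ is good, then the orbit of $(\omega,x)$ is precompact and its forward limit points lie in $\mathcal L$.*

*Proof.* Suppose that the defects of some pairs $(\omega_k,x_k)$ tend to zero on each interval $[-l;l]$, $l\in\mathbb N$. By (H2), their integrals over each such interval are bounded below. Hence a subsequence converges locally uniformly. Its limit lies in $\mathcal L$, because $I$ is upper semicontinuous and $R$ is continuous.

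Applied to sequences of lines, this observation shows that $\mathcal L$ is compact. Applied to optimal arcs on $[-k;k]$, it shows that every $\omega$ has a line. Continuity follows from the identity
$$I(x;s,t)=R(s-1,x(s-1);t,x(t))-R(s-1,x(s-1);s,x(s)),$$
valid for lines. This proves (i).

The bracket in (ii) is nondecreasing in $t$, since one can always continue along $y$. By (3.5), it differs by at most $C$ from $I(y;s,t)-I(y;0,t)$. The latter does not depend on $t$ and is bounded in $y$ by (i). A nondecreasing limit commutes with a supremum, so the Dynamic Programming Principle gives (3.4).

In particular, potentials exist. By (3.7), a good arc satisfies $\operatorname{def}(x;t-l,t+l)\to0$ as $t\to\infty$. The observation above now yields (iii). □

Note that $\kappa(x,y)=-B_y(0,x(0))$ and $\kappa(x,x)=0$.

**Lemma 3.** *Let $G$ be a terminal reward, let $B$ be a potential, and put $\varphi\triangleq G-B$. Suppose that*
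$$\liminf_{T\to\infty}\,[\varphi(T,y(T))-\varphi(T,x(T))]\le0\tag{3.8}$$
*for all good arcs $x,y$. Then $G$ ensures existence.*

*Proof.* Fix an initial reward. The quantity
$$W_T(x)\triangleq g_0(x(0))+B(0,x(0))-E_T(x)$$
is upper semicontinuous in $x$ and nonincreasing in $T$. Denote its limit by $W(x)$.

Let $x_k$ maximize $W_k$ over the arcs on $[0;k]$. For $T\le k$ and every admissible $y$,
$$W_T(x_k)\ge W_k(x_k)\ge W(y).$$
Also, $W_k(x_k)\ge\max_K(g_0+B(0,\cdot))-C$ by (3.6). Hence a subsequence of $x_k$ converges locally uniformly to a good admissible arc $\hat x$ that maximizes $W$.

Now $J_T(x)=W_T(x)+\varphi(T,x(T))$, and the oscillation of $\varphi(T,\cdot)$ is bounded uniformly in $T$. If an admissible $y$ is not good, then $J_T(y)-J_T(\hat x)\to-\infty$. If it is good, then (3.8) gives
$$\liminf_{T\to\infty}\,[J_T(y)-J_T(\hat x)]\le W(y)-W(\hat x)\le0.\qquad\square$$

**Lemma 4.** *Let $\omega$ be recurrent and let $x,y$ be good arcs. Then there exist $x^*,y^*\in\mathcal R_\omega$ and $t_k\to+\infty$ such that*
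$$(\omega,x,y)t_k\to(\omega,x^*,y^*),\qquad(\omega,x^*,y^*)t_k\to(\omega,x^*,y^*).\tag{3.9}$$
*In particular, $\mathcal R_\omega$ is nonempty.*

*Proof.* The orbit closure $P$ of $p\triangleq(\omega,x,y)$ is compact by Lemma 2. Let $\mathcal E\subset P^P$ be the set of pointwise cluster points of the shifts $p'\mapsto p't$ as $t\to+\infty$. It is a compact semigroup under composition, and $\sigma\mapsto\sigma\circ\sigma'$ is continuous for each $\sigma'$.

The first coordinate of $\sigma(p')$ depends only on that of $p'$. Therefore the elements of $\mathcal E$ that keep the coordinate $\omega$ fixed form a closed subsemigroup. It is nonempty because $\omega$ is recurrent.

By the Ellis–Numakura lemma, every nonempty compact Hausdorff semigroup with such one-sided continuity contains an idempotent $\sigma=\sigma\circ\sigma$. Put $p^*\triangleq\sigma(p)=(\omega,x^*,y^*)$. Then $\sigma(p^*)=p^*$. Hence, for each $k$, some $t_k\ge k$ brings both $p$ and $p^*$ within $1/k$ of $p^*$. This is (3.9). The arcs $x^*,y^*$ are lines by Lemma 2(iii). □

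**Lemma 5.** *Let $D:\mathbb R_+\to\mathbb R$ be bounded, and let $D(t_k+t)-D(t_k)\to D(t)-D(0)$ for all $t\ge0$. Then $D(t_k+t)\to D(t)$ for all $t\ge0$.*

*Proof.* If $\gamma$ is a limit point of $D(t_k)-D(0)$, then $\inf D\le D(t)+\gamma\le\sup D$ for all $t$. Hence $\gamma=0$. □

The next lemma is the source of all the necessity statements. It extends to recurrent data a familiar property of the Aubry set.

**Lemma 6.** *Let $x\in\mathcal R_\omega$, and let $\hat x$ be a ray with $\hat x(0)=x(0)$. Then the arc equal to $x$ for $t\le0$ and to $\hat x$ for $t\ge0$ is a line. In particular, under (H3), $\hat x=x$ on $\mathbb R_+$.*

*Proof.* Suppose the contrary. Then, for some $r,t_0\ge1$ and $\varepsilon>0$, this arc has defect at least $\varepsilon$ on $[-r;t]$ for all $t\ge t_0$. For $\xi'=(\omega',x')\in\mathcal L$ and $t\ge1$, put
$$d(\xi',t)\triangleq\max_{z\in K}\,\big[R_{\omega'}(-r,x'(-r);t,z)-I_{\omega'}(x';-r,0)-R_{\omega'}(0,x'(0);t,z)\big].$$
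This function is continuous in $\xi'$. Let $\xi\triangleq(\omega,x)$. Since $\hat x$ is a ray, the choice $z=\hat x(t)$ gives $d(\xi,t)\ge\varepsilon$ for all $t\ge t_0$.

We claim that, for every natural $N$, there exist $0=s_1<\dots<s_N$ with gaps at least $r$, and $t\ge s_N+t_0$, such that
$$d(\xi s_i,t-s_i)>\varepsilon/2,\qquad i=1,\dots,N.\tag{3.10}$$
For $N=1$, take $t=t_0$. Suppose that (3.10) holds for $N$. By continuity and recurrence, it remains true with $\xi s$ in place of $\xi$ for some $s\ge r$. Then the times $0,s+s_1,\dots,s+s_N$ and the horizon $s+t$ serve for $N+1$. The claim is proved.

With this $t$, put
$$F_s(z)\triangleq R(s,x(s);t,z)-I(x;s,t),\qquad s\le t-1.$$
The functions $F_s$ are nonincreasing in $s$, since an arc may begin by following $x$. They vanish at $x(t)$ and have modulus $m$. So they lie in a compact subset of $C(K)$ that does not depend on $N$. On the other hand, for $i<l$,
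$$\max_K\,(F_{s_i}-F_{s_l})\ge\max_K\,(F_{s_l-r}-F_{s_l})=d(\xi s_l,t-s_l)>\varepsilon/2.$$
For large $N$, this contradicts compactness. □

*Proof of Theorem 1.* Define the bounded function
$$\Gamma(x,x')\triangleq\sup_{y\in\mathcal R_\omega}\,[\delta(x,y)-\kappa(x',y)],\qquad x,x'\in\mathcal R_\omega.$$
Statement (b) says that the sum of $\Gamma$ along every cycle is nonpositive.

**Step 1: (b) is equivalent to (c).** Summing (3.2) gives (3.1). Conversely, assume (b) and fix $x_0\in\mathcal R_\omega$. Let $c(x)$ be the supremum of $\sum_{i=0}^{k-1}\Gamma(x_i,x_{i+1})$ over all finite chains from $x_0$ to $x_k=x$. Then $c(x)\le-\Gamma(x,x_0)<\infty$, and
$$c(x')-c(x)\ge\Gamma(x,x').$$
The choices $y=x'$ and $y=x$ in the definition of $\Gamma$ give the two inequalities of (3.2).

**Step 2: (c) implies (a).** The function $c$ is bounded, because $\kappa$ is. By Lemma 2(ii),
$$B\triangleq\sup_{y\in\mathcal R_\omega}\,[c(y)+B_y]$$
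is finite, and so it is a Bellman function.

Let $x\in\mathcal R_\omega$. The right inequality in (3.2) gives $B(0,x(0))=c(x)$. Hence $B(T,x(T))\le c(x)-I(x;0,T)$ for $T\ge0$, by (3.6). The term $y=x$ gives the opposite inequality. Therefore $\varphi=G-B$ satisfies
$$\varphi(T,x(T))=j_T(x)-c(x)\qquad\forall x\in\mathcal R_\omega,\ T\ge0.\tag{3.11}$$

By Lemma 3, it remains to verify (3.8). Suppose that, for some good arcs $x,y$,
$$\varphi(T,y(T))-\varphi(T,x(T))\ge\varepsilon>0\quad\text{for all large }T.\tag{3.12}$$
Take $x^*,y^*,t_k$ from Lemma 4. By (3.11), the bounded function
$$D(T)\triangleq\varphi(T,y^*(T))-\varphi(T,x^*(T))$$
equals $j_T(y^*)-j_T(x^*)-c(y^*)+c(x^*)$.

Fix $t\ge0$. By (3.9), both $x-x^*$ and $y-y^*$ tend to zero at the times $t_k+t$. The maps $\varphi(T,\cdot)$ are equicontinuous, so (3.12) gives $\liminf_kD(t_k+t)\ge\varepsilon$.

Further, the second relation in (3.9), Lemma 2(i) and the continuity of $g$ yield
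$$D(t_k+t)-D(t_k)\to D(t)-D(0).$$
By Lemma 5, $D(t)\ge\varepsilon$ for all $t\ge0$. Thus $\delta(x^*,y^*)\ge c(y^*)-c(x^*)+\varepsilon$, contrary to (3.2).

**Step 3: under (H3), (a) implies (b).** Suppose that (b) fails. Take a shortest cycle $x_1,\dots,x_k$ for which
$$\gamma\triangleq\frac1k\sum_{i=1}^k\Gamma(x_i,x_{i+1})>0.$$

The states $x_i(0)$ are distinct. Indeed, if $x_i(0)=x_l(0)$ with $i\ne l$, then $x_i=x_l$ on $\mathbb R_+$ by Lemma 6. Since $\Gamma$ depends only on restrictions to $\mathbb R_+$, the cycle would split into two shorter ones, one of them with a positive sum.

We may therefore define an initial reward by
$$g_0(x_1(0))=0,\qquad g_0(x_{i+1}(0))=g_0(x_i(0))-\Gamma(x_i,x_{i+1})+\gamma,$$
and $g_0=-\infty$ elsewhere. The choice of $\gamma$ makes this definition consistent around the cycle.

A weakly overtaking optimal arc is a ray from some $x_i(0)$, so it equals $x_i$ by Lemma 6. Choose $y\in\mathcal R_\omega$ with
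$$\delta(x_i,y)-\kappa(x_{i+1},y)>\Gamma(x_i,x_{i+1})-\gamma/2.$$
Let $\check x$ go optimally from $x_{i+1}(0)$ to $y(t)$ during $[0;t]$ and then follow $y$. As $t\to\infty$, the number $\liminf_T[J_T(\check x)-J_T(x_i)]$ tends to
$$g_0(x_{i+1}(0))-g_0(x_i(0))+\delta(x_i,y)-\kappa(x_{i+1},y)>\gamma/2.$$
Hence no $x_i$ is weakly overtaking optimal, and (a) fails. □

*Proof of Theorem 2.* Assume (3.3), and take any terminal reward and any potential. If (3.12) held for two good arcs, equicontinuity would give $|x(T)-y(T)|\ge\rho>0$ for large $T$. The lines from Lemma 4 would then satisfy $|x^*-y^*|\ge\rho$ everywhere, contrary to (3.3). So Lemma 3 applies.

For the converse, let $x,y$ be any two lines. Let $\check x$ go optimally from $x(0)$ to $y(1)$ and then follow $y$. By (3.5),
$$I(\check x;0,T)\ge I(y;0,T)-C\ge I(x;0,T)-2C\qquad\forall T\ge1.\tag{3.13}$$

Now let $x,y\in\mathcal R_\omega$ satisfy $\liminf_{t\to\infty}|x(t)-y(t)|=\rho>0$. Fix the initial state $x(0)$, and put $G(T,z)\triangleq-N|z-y(T)|$ with $N\rho>2C$. By Lemma 6, the only candidate for optimality is $x$. By (3.13), $\liminf_T[J_T(\check x)-J_T(x)]>0$. Thus $G$ does not ensure existence. □

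*Proof of Theorem 3.* We do not assume that a Bellman function can be chosen continuously in $\omega$. The first step provides a substitute for such a choice.

**Step 1: choice of potentials.** Fix $z_*\in K$. Let $\mathcal B$ consist of the pairs $(\omega,B)$ such that $B$ is a Bellman function for $\omega$ and $B(0,z_*)=0$. This set projects onto $\Omega$ by Lemma 2. It is precompact in $\Omega\times C(\mathbb R\times K)$ by (3.6), and it is closed by (H2). It is invariant under the flow
$$(\omega,B)s\triangleq\big(\omega s,\ B(s+\cdot,\cdot)-B(s,z_*)\big),$$
which is affine in $B$.

For a compact invariant set $Y$ of this flow, let $\operatorname{co}Y$ be obtained by replacing each fibre $Y_\omega$ with its closed convex hull. The set $\operatorname{co}Y$ is invariant. It is also compact. Indeed, it consists of the barycentres of those probability measures on $Y$ that are concentrated on a single fibre, and these measures form a weak\* compact set.

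By Zorn's lemma, among the compact invariant subsets of $\operatorname{co}\mathcal B$ all of whose fibres are nonempty and convex, there is one, $Q$, that is minimal under inclusion. Every element of $Q_\omega$ is a potential for $\omega$.

We claim that, for any $B_1,B_2\in Q_\omega$, there are times $t_k$ such that $(\omega,B_1)t_k$ and $(\omega,B_2)t_k$ converge to a common limit. Let $Y$ be the orbit closure of $(\omega,\bar B)$, where $\bar B\triangleq(B_1+B_2)/2$. Since $\Omega$ is minimal, all fibres of $Y$ are nonempty. So $\operatorname{co}Y=Q$ by the choice of $Q$.

Take an extreme point $B'$ of $Q_\omega$. By Milman's theorem, the extreme points of the closed convex hull of the compact set $Y_\omega$ lie in $Y_\omega$. Hence $(\omega,\bar B)t_k\to(\omega,B')$ for some $t_k$. Along a subsequence, $(\omega,B_i)t_k\to(\omega,B_i')\in Q$, and $B'=(B_1'+B_2')/2$. Therefore $B_1'=B_2'$, as claimed.

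**Step 2: sufficiency.** Let $M$ be the only minimal subset of $\mathcal L$. Put
$$Z\triangleq\{(\omega,B,x)\mid(\omega,B)\in Q,\ (\omega,x)\in\mathcal L\}.$$
Any two minimal subsets of $Z$ project onto $M$. So they contain points $(\omega,B_1,x)$ and $(\omega,B_2,x)$ with the same $(\omega,x)$. By Step 1 and compactness, the two sets intersect, and hence they coincide. Thus $Z$ has a unique minimal subset $M^*$.

Fix $\omega$, $g$ and $B\in Q_\omega$. Suppose that (3.12) holds for some good arcs $x,y$. The function
$$\psi(\omega',B',x')\triangleq g(\omega',x'(0))-B'(0,x'(0))$$
is continuous. The left side of (3.12) equals $\psi((\omega,B,y)T)-\psi((\omega,B,x)T)$. Therefore
$$\psi(\omega',B',y')\ge\psi(\omega',B',x')+\varepsilon$$
at every forward limit point $(\omega',B',x',y')$ of $(\omega,B,x,y)$.

Take a minimal set of such limit points. By Lemma 2(iii), its two projections, obtained by dropping $x'$ or $y'$, are minimal subsets of $Z$. Both equal $M^*$. Hence
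$$\max_{M^*}\psi\ge\max_{M^*}\psi+\varepsilon,$$
which is impossible. So (3.8) holds and Lemma 3 applies.

**Step 3: necessity.** Let $M_1\ne M_2$ be minimal subsets of $\mathcal L$. The compact sets
$$\hat M_i\triangleq\{(\omega',x'(0))\mid(\omega',x')\in M_i\}$$
are disjoint. Indeed, by Lemma 6, two recurrent lines through a common point coincide on $\mathbb R_+$, and so they have the same forward limit set. Thus the functions $g$ with
$$\min_{\hat M_2}g>\max_{\hat M_1}g+2C$$
form a nonempty open set.

Given $\omega$, the minimality of $\Omega$ provides $(\omega,x)\in M_1$ and $(\omega,y)\in M_2$. For the initial state $x(0)$, the only candidate for optimality is $x$. For each $g$ as above, the arc $\check x$ from (3.13) satisfies $\liminf_T[J_T(\check x)-J_T(x)]>0$. □

## 4. Example

Consider the consumer's problem of [11] in its critical case $(1-\theta)r=\varrho$, where $r$ is the interest rate and $\varrho$ is the discount rate. In present values, this problem is undiscounted. We allow the income to fluctuate, and we bound savings and spending from above:

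$$
\begin{aligned}
&\text{maximize } g_0(x(0))+\int_0^Th(q(t))\,dt+G(T,x(T))\quad\text{as }T\uparrow\infty\\
&\text{s.t. }\dot x(t)=a(\omega t)-q(t),\quad q(t)\in[0;\bar q]\ \text{a.e.},\quad x(t)\in[0;S];
\end{aligned}
$$

where

- $x$ is the unspent wealth, $q$ is the rate of spending, and $S>0$;
- $h(q)\triangleq q^{1-\theta}/(1-\theta)$ with $0<\theta<1$;
- $a\in C(\Omega)$ is the income, with $0<a<\bar q$;
- $\omega$ is recurrent.

In [11], the income is constant and the terminal reward is $h$.

We measure the fluctuation of income by
$$\Delta\triangleq\inf_{A\in\mathbb R}\ \sup_{0\le s<t}\Big|\int_s^t(a(\omega t')-A)\,dt'\Big|\in[0;\infty].$$
If $\Delta<\infty$, the supremum is finite for exactly one $A$. This is the mean income, and we denote it by $A$ from now on.

**Theorem 4.** *If $\Delta\ge S$, then every terminal reward ensures existence in this problem.*

*If $\Delta<S$, then a time-independent terminal reward $g\in C([0;S])$ ensures existence if and only if*
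$$\min_{0\le e\le\Delta}\,[g(z'+e)-g(z+e)]\le h'(A)(z'-z)\qquad\forall z,z'\in[0;S-\Delta].\tag{4.1}$$
*In particular, for constant income the only such rewards are $g(z)=h'(A)z+\mathrm{const}$. For $\Delta<S$, the reward $g=h$ ensures existence if and only if $\Delta\ge\max\{A,S-A\}$.*

*Proof.* Hypothesis (H1) is clear. To check (H2), choose $\nu>0$ with $\nu\le a\le\bar q-\nu$. For $t\ge2S/\nu$, the affine arc between any two states satisfies the bounds on $q$ with margin $\nu/2$. So $R$ is finite. It is upper semicontinuous by Tonelli's theorem, since the arcs are uniformly Lipschitz and $h$ is bounded.

For lower semicontinuity, take an optimal arc $x$ and $\varepsilon>0$. For sufficiently close data, rescale $x$ linearly to the new time interval. Then replace it with $(1-\varepsilon)x+\varepsilon\ell$, where the affine arc $\ell$ in $[0;S]$ is chosen to meet the new end-points. The resulting arc is feasible, and its spending differs from the rescaled spending of $x$ by $O(\varepsilon)$. Hence (H2) holds.

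Note also that $h$ is strongly concave on $[0;\bar q]$.

**The case 1: $\Delta\ge S$.** By Theorem 2, it suffices to prove (3.3). If it fails, Lemma 4 gives lines $x,y$ such that $(\omega,x,y)$ is recurrent and $y-x\ge\rho>0$.

By strong concavity and (3.5), for some $\mu>0$ and all large $T$,
$$\mu\int_0^T|\dot x-\dot y|^2dt\le I\Big(\frac{x+y}2;0,T\Big)-\frac{I(x;0,T)+I(y;0,T)}2\le C.$$
So the increments of $y-x$ over intervals of fixed length tend to zero. By recurrence, $y-x$ is constant. Thus $x$ and $y$ have the same spending $q$.

We claim that $q$ is constant. Suppose that it is not constant on some $[0;T]$, and let $q_T$ be its mean there. Put
$$\xi(t)\triangleq\varepsilon\int_0^t(q-q_T)\,ds,$$
with $\varepsilon\in(0;1)$ so small that $|\xi|\le\rho$ on $[0;T]$. By strict concavity, the spending $q-\dot\xi$ yields a positive gain over $q$ on $[0;T]$. The arcs $x+\max(\xi,0)$ and $y+\min(\xi,0)$ are feasible and have the same end-points as $x$ and $y$. Their gains over $x$ and $y$ add up to this positive gain. This is impossible for lines.

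Since $q$ is constant and $0\le x\le S-\rho$, we obtain $\Delta\le S-\rho$, a contradiction.

**The case 2: $\Delta<S$.** Let $\eta$ be the primitive of $a(\omega t)-A$ with $\inf_{\mathbb R_+}\eta=0$. Then $\sup_{\mathbb R_+}\eta=\Delta$. If $t_k\to\infty$ and $\omega t_k\to\omega$, then Lemma 5 gives $\eta(t_k+\cdot)\to\eta$ locally uniformly on $\mathbb R$. Hence $0\le\eta\le\Delta$ everywhere, and the limit values of $\eta$ at $+\infty$ fill $[0;\Delta]$.

Write an arbitrary arc as $x=\eta+\zeta$. Then $\dot\zeta=A-q$ and
$$I(x;s,t)=h(A)(t-s)-h'(A)(\zeta(t)-\zeta(s))-\int_s^t\Lambda(q)\,dt',\tag{4.2}$$
where $\Lambda(q)\triangleq h(A)+h'(A)(q-A)-h(q)\ge\mu(q-A)^2$ for some $\mu>0$. Therefore the arcs
$$x_z\triangleq\eta+z,\qquad z\in[0;S-\Delta],$$
are recurrent lines. For large $t$, moving $\zeta$ uniformly from $z$ to $z'$ during $[0;t]$ is feasible and has $\int_0^t\Lambda=O(1/t)$. So
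$$\kappa(x_z,x_{z'})=h'(A)(z'-z).\tag{4.3}$$

Let $x$ be any ray. By (3.5) and (4.2), $\int_0^\infty\Lambda<\infty$, so $\dot\zeta\in L^2(\mathbb R_+)$. Hence every sequence $t_k$ as above has a subsequence along which $\zeta(t_k+\cdot)$ tends to a constant $z'$. The state constraint gives $z'\in[0;S-\Delta]$. In particular, every recurrent line is one of the $x_{z'}$.

If the ray starts at $x_z(0)$, then (3.5) and (4.3) give
$$I(x;0,t_k)\ge h(A)t_k-h'(A)(z'-z)-o(1).$$
By (4.2), $\int_0^\infty\Lambda=0$, that is, $x=x_z$. This proves (H3).

Finally, $\delta(x_z,x_{z'})$ equals the left side of (4.1). By (4.3), the right inequality in (3.2) holds if and only if $c(x_z)=h'(A)z+\mathrm{const}$. So Theorem 1 yields the criterion (4.1).

For $\Delta=0$, interchanging $z$ and $z'$ turns (4.1) into an equality. For $g=h$, the minimum in (4.1) is attained at $e=\Delta$ if $z'>z$, and at $e=0$ if $z'<z$. The two resulting families of inequalities are equivalent to $h'(\Delta)\le h'(A)$ and $h'(S-\Delta)\ge h'(A)$. These mean $\Delta\ge A$ and $\Delta\ge S-A$. □

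## 5. Conclusion

For controllable recurrent problems on a compact state space without branching, we have found exactly which adapted terminal rewards ensure existence for every initial reward: around any cycle of recurrent optimal trajectories, the total lead must not exceed the total cost of transfer. In the bounded consumer's problem with constant income, no strictly concave time-independent terminal utility has this property. This agrees with the nonexistence found in [11]. With sufficiently large fluctuations of income, every terminal reward has it.

For a single prescribed initial state, our conditions are only sufficient. Exact criteria for that case, for systems with branching, and for systems without controllability are not obtained here.
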